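# Spectral Turnover and the Learning Horizon of Anti-Collapsed Diagonal Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Livi's anti-collapse model, stochastic forcing keeps a recurrent network supplied with long time scales, and the resulting envelope $f(\ell)$ decays as a power of the lag $\ell$. The same forcing keeps changing which neurons are slow. We determine the cost of this turnover in a linear diagonal network with a trained readout, whose log time scales follow the stationary jump-diffusion of that model with a bounded restoring drift.

Gradient descent at rate $\mu$ explains at most a fraction $C(1+\mu)f(\ell)/\ell$ of any target supported beyond lag $\ell$, at every width and after any training time. This horizon is attained at large width on moving-average targets, whereas a frozen copy of the same spectrum has no horizon. Every readout rule of bounded mean-square speed has a horizon as well.

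We then ask whether the horizon for moving averages can be removed by updating gates at a rate that depends on their time scale, while keeping a stationary spectrum. For gradient descent this is possible exactly when $\sum_\ell\sqrt{f(\ell)/\ell}<\infty$. For arbitrary rules of bounded mean speed it is possible exactly when $\sum_\ell f(\ell)/\sqrt\ell<\infty$. When $f(\ell)\asymp\ell^{-\beta}$, the critical exponents are $1$ and $1/2$, and the broadest spectra are the ones that cannot be repaired.

## 1 Introduction

A recurrent neural network (RNN) needs slow neurons to represent a distant dependence, and its weights need time to make use of them. Livi [1] proposed a mechanism for the first requirement. The log time scale of each neuron is pulled back by a restoring drift and pushed by Gaussian and tempered stable forcing. Their balance yields a power-law spectrum of time scales, called *anti-collapsed*, and a power-law envelope $f(\ell)$. A dependence at lag $\ell$ can then be *detected* from polynomially many samples [2]. On this basis, [1] interprets the forcing as the source of long-range learning.

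Can this guarantee be improved from detecting a dependence to learning it? The obstacle is that the spectrum is stationary while individual neurons are not. A slow neuron soon returns to the bulk and is replaced by another, whose weights were trained for a different role. We call this *spectral turnover*. The envelope counts slow neurons but does not record how long they stay slow.

In this work, we attach a trainable readout to the dynamics of [1]. The network is linear and diagonal, the drift is bounded, and the time scales are independent stationary Markov processes unless stated otherwise. Lower bounds hold at every width. The matching constructions are in the large-width limit, for moving-average targets.

**Contributions.**

- *A sharp learning horizon.* If $f(\ell)\asymp\ell^{-\beta}$, gradient descent at a large rate $\mu$ reaches lags of order $\mu^{1/(1+\beta)}$ and no further, even with exact gradients and unlimited time. The best rule of root-mean-square speed $V$ reaches lags of order $V^{2/(1+\beta)}$. The second bound allows feedback from the task to the gates, provided that the feedback preserves the spectrum and is counted in $V$.

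- *Two critical exponents for repair.* We allow any update frequency that depends continuously on a neuron's time scale and leaves a stationary spectrum. Some such choice removes the horizon of gradient descent if and only if $\beta>1$. Some choice removes it for a rule of bounded mean speed if and only if $\beta>1/2$. The boundary $\beta=1$, introduced in [1] as the divergence of a moment, thus also separates two learning regimes.

- *Identical spectra with opposite outcomes.* For every $\beta>0$, we construct two stationary gate dynamics with the same spectrum of exponent $\beta$. At long lags, the risk of gradient descent tends to that of the zero predictor in one and to zero in the other.

**Paper structure.** Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the horizon, and Section 5 determines when it can be removed. Section 6 discusses scope. Appendices A–D contain the proofs.

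## 2 Related Work

The closest results are [1, 2] and the control framework of Livi and Bianchi [3]. All three measure temporal reach through the envelope, so that a smaller $\beta$ gives a longer reach at a fixed sample size. Our bounds are compatible with their detection statements and concern the error of the trained network. The difficulty of fitting long memories with recurrent models is studied in [4, 5], where time scales are not subject to persistent forcing.

That a finite adaptation rate leaves an error when the optimum moves is classical in adaptive filtering [6]. Our upper bound for gradient descent adapts the moving-comparator argument of Zinkevich [7]. In neuroscience, [8, 9] study the plasticity needed to compensate for drifting representations and synapses. Making some states less plastic than others is the idea behind cascade models of memory [10]. To our knowledge, these works give neither the dependence on the lag obtained here nor a criterion for when reduced plasticity suffices.

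Our tools include Dirichlet-form duality in the manner of Kipnis and Varadhan [11], Hardy inequalities [12], and time changes of Feller processes [13]. Choosing a drift to produce a prescribed stationary law goes back to Eliazar and Klafter [14].

## 3 Conceptual framework

### 3.1 Time-scale dynamics

Let $\tau$ be the time scale of a neuron and $X=\log\tau$, which is the negative of the log-rate used in [1]. In coarse training time $t$,

$$dX_t=-b(X_t)\,dt+dZ_t,\qquad Z_t=\sqrt{2\eta_G}\,W_t+J_t. \tag{1}$$

Here $W$ is a Brownian motion. The independent symmetric jump process $J$ has Lévy measure $\nu(dy)=\eta_Jc_\alpha e^{-\lambda|y|}|y|^{-1-\alpha}dy$, with $\eta_G,\eta_J,c_\alpha,\lambda>0$ and $0<\alpha<2$.

**Assumption 3.1 (Restoring drift).** The function $b$ is bounded and Lipschitz, with $\liminf_{x\to\infty}b(x)>0$ and $\limsup_{x\to-\infty}b(x)<0$.

This assumption is in force throughout. It includes the saturating drift $b(x)\to\kappa>0$ of [1], at every positive jump amplitude. Boundedness at the fast end of the spectrum is our addition. Let $\mathcal L$ be the generator, $\pi$ the stationary law and $g$ its density. The envelope is

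$$f(\ell)=\int\exp(-\ell e^{-x})\,\pi(dx).$$

The asymptotic forms of $f$ obtained in [1] are used only to interpret our results.

### 3.2 Network, task and risk

The inputs $\xi_n$ are independent standard Gaussians. Neuron $q\in\{1,\dots,H\}$ follows

$$h_n^q=(1-s_q)h_{n-1}^q+s_q\xi_n,\qquad 1-s_q=e^{-1/\tau_q}.$$

This is the diagonally gated network of [1] with input-independent gates, a linear candidate state and no recurrent mixing. A neuron at log time scale $x$ has impulse response

$$\phi_x(j)=(1-\varrho)\varrho^{\,j},\qquad j\ge0,\qquad \varrho=\exp(-e^{-x}).$$

Its norm in the sequence space $l^2$ is at most one. The output $H^{-1}\sum_qa_qh_n^q$ applies to the input the filter

$$k_t=\frac1H\sum_{q=1}^Ha_q(t)\,\phi_{X_t^q}. \tag{2}$$

The target is $\sum_jk^*(j)\xi_{n-j}$ with $\|k^*\|=1$. We say that it lies *beyond lag* $\ell\ge1$ if $k^*(j)=0$ for $j<\ell$. Examples are sums of delayed inputs, as in the experiments of [1], and the moving average

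$$k^\ell=\ell^{-1/2}\mathbf 1_{\{\ell\le j<2\ell\}}.$$

The risk is $\mathcal R_t=\mathbb E\|k_t-k^*\|^2$, so the zero predictor has risk one. For a function of training time, write $[F]_T=T^{-1}\int_0^\infty e^{-t/T}F_t\,dt$. The averaged risk and the long-run risk are

$$\mathcal R^{H,T}=[\mathcal R]_T,\qquad \mathcal R^\infty=\limsup_{T\to\infty}\,\limsup_{H\to\infty}\mathcal R^{H,T}.$$

### 3.3 Population closure and learning rules

**Assumption 3.2 (Population closure).** The processes $X^1,\dots,X^H$ are independent and stationary, and jointly Markov with respect to the training filtration $(\mathcal F_t)$.

This is the finite-width form of the closure in [1], where the systematic effect of training on a time scale is summarized by $b$. It is in force except in Proposition 4.2(i).

A *rule* is an adapted, absolutely continuous readout $a(t)$ with $a(0)=0$. It may use the target and the whole past of every time scale. *Gradient descent* at rate $\mu>0$ is the rule

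$$\dot a_q=\mu\,\langle\phi_{X_t^q},\,k^*-k_t\rangle. \tag{3}$$

The rate $\mu$ represents the step size times the number of optimizer steps per unit of coarse time. Gradients are exact. Adding centered noise that is independent of the gates can only increase the risk, by linearity and Jensen's inequality.

Constants $c,C>0$ may depend on the gate dynamics, and $C_\delta$ also on $\delta$. They never depend on $H$, $t$, $T$, $\mu$, $V$, $\ell$ or the target.

## 4 The learning horizon under turnover

### 4.1 Gradient descent

**Proposition 4.1 (Horizon of gradient descent).**

(i) For every width, every $t$ and every target beyond lag $\ell$,

$$\mathcal R_t\ge1-C(1+\mu)\frac{f(\ell)}{\ell}.$$

(ii) For every $\delta>0$ and all $\ell$ above a bound depending on $\delta$, the target $k^\ell$ has

$$\mathcal R^\infty\le\delta+C_\delta\frac{\ell}{\mu f(\ell)}.$$

(iii) Suppose instead that the time scales are drawn independently from $\pi$ and then frozen. For the same $\delta$, $\ell$ and target,

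$$1-2\mu T\frac{f(\ell)}\ell\;\le\;\limsup_{H\to\infty}\mathcal R^{H,T}\;\le\;\delta+C_\delta\frac{\ell}{\mu Tf(\ell)}.$$

Thus unlimited training under turnover reaches lags of the same order as one unit of training with frozen gates. Slowing (1) by a given factor is equivalent to multiplying $\mu$ by it. To learn lag $\ell$ at a fixed rate, the drift and forcing must therefore be slowed by a factor of order $\ell/f(\ell)$.

### 4.2 Arbitrary optimizers and feedback to the gates

The next result drops both the gradient rule and the Markov closure.

**Proposition 4.2 (Horizon at bounded speed).**

(i) Suppose that $dX^q=(-b(X^q)+c_q)\,dt+dZ^q$, where each $Z^q$ is an $(\mathcal F_t)$-Lévy process distributed as $Z$, and $c_q$ is any progressively measurable, locally integrable feedback. Suppose that the law of $X_t^q$, averaged over $q$, equals $\pi$ at all times, and that the rule satisfies

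$$\frac1H\sum_q\mathbb E\big[\dot a_q(t)^2+a_q(t)^2c_q(t)^2\big]\le V^2\quad\text{for almost every }t.$$

Then, for every width, every $t$ and every target beyond lag $\ell$,

$$\mathcal R_t\ge1-C(1+V)\sqrt{f(\ell)/\ell}.$$

(ii) Under Assumption 3.2 with $c_q=0$, for every $\delta>0$ and all large $\ell$, some rule with $V\le C_\delta\sqrt{\ell/f(\ell)}$ has $\mathcal R^\infty\le\delta$ on $k^\ell$.

Part (i) covers clipped and sign-based updates. Its proof shows that, for a uniformly chosen neuron,

$$\operatorname{Var}\big(\mathbb E[a(t)\mid X_t]\big)\le CV^2. \tag{4}$$

This estimate does not use the architecture. A weight moving at bounded speed can specialize only to a bounded degree to the time scale of its neuron.

## 5 Phase structure under slower gate updates

A natural remedy is to update a gate at log time scale $x$ on only a fraction $D(x)$ of the steps. We model this by replacing $\mathcal L$ with $D\mathcal L$. A *clock* is a continuous function $D:\mathbb R\to(0,1]$ with

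$$I_D=\int g(x)/D(x)\,dx<\infty.$$

This condition ensures a stationary spectrum, $\pi_D(dx)=g(x)\,dx/(I_DD(x))$. Assumption 3.2 now refers to the clocked process. The symbol $f$ still denotes the envelope of the original dynamics (1), and all targets in this section are the moving averages $k^\ell$.

### 5.1 The two repair criteria

**Proposition 5.1 (Repair for gradient descent).**

(i) If $\sum_{\ell\ge1}\sqrt{f(\ell)/\ell}<\infty$, there is a clock for which $\mathcal R^\infty\to0$ as $\ell\to\infty$, at every fixed rate $\mu>0$.

(ii) If the series diverges, then for every clock and every $\mu$,

$$\limsup_{\ell\to\infty}\ \inf_{H,T}\mathcal R^{H,T}=1.$$

If $\inf_\ell\ell f(\ell)>0$, the upper limit is a limit.

A rule has *mean speed at most $V$* if $H^{-1}\sum_q\mathbb E|\dot a_q(t)|\le V$ for almost every $t$.

**Proposition 5.2 (Repair for arbitrary rules).**

(i) If $\sum_{\ell\ge1}f(\ell)/\sqrt\ell<\infty$, there is a clock with the following property. For every $V>0$, the infimum of $\mathcal R^\infty$ over rules of mean speed at most $V$ tends to zero as $\ell\to\infty$.

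(ii) If the series diverges, then for every clock and every $V$,

$$\limsup_{\ell\to\infty}\ \inf_{\text{rules},\,H,\,T}\mathcal R^{H,T}=1,$$

where the rules have mean speed at most $V$. If $\inf_\ell\sqrt\ell f(\ell)>0$, the upper limit is a limit.

The criteria arise from a mass budget. Gradient descent succeeds at lag $\ell$ once $D(\log\ell)\ll\sqrt{f(\ell)/\ell}$. Such a clock raises the mass near that scale from $f(\ell)$ to more than $\sqrt{\ell f(\ell)}$. These masses must be summable over dyadic scales. Table 1 collects the results for pure power laws.

| Gates | Readout | Horizon |
|---|---|---|
| Frozen | Gradient descent for time $T$ | $(\mu T)^{1/(1+\beta)}$ |
| Dynamics (1) | Gradient descent, any duration | $\mu^{1/(1+\beta)}$ |
| Dynamics (1) | Best rule of root-mean-square speed $V$ | $V^{2/(1+\beta)}$ |
| Best clock | Gradient descent | Removed iff $\beta>1$ |
| Best clock | Best rule of bounded mean speed | Removed iff $\beta>1/2$ |

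*Table 1. Horizons for moving averages when $f(\ell)\asymp\ell^{-\beta}$. The first three rows give orders of magnitude at large width, for large $\mu T$, $\mu$ and $V$ respectively.*

The criteria also decide borderline cases. Below the jump-amplitude threshold, [1] obtains $f(\ell)\asymp\ell^{-\lambda}(\log\ell)^{-1-\alpha}$. At $\lambda=1$, gradient descent can therefore be repaired exactly when $\alpha>1$.

### 5.2 The spectrum does not determine what is learned

**Corollary 5.1.** Fix $\beta>0$. There are two gate dynamics, one of the form (1) and one of the form (1) with a clock, that share the stationary density proportional to $1/\cosh(\beta x)$. They therefore share an envelope of order $\ell^{-\beta}$. For gradient descent at any fixed rate, as $\ell\to\infty$, the first has $\inf_{H,t}\mathcal R_t\to1$ and the second has $\mathcal R^\infty\to0$.

## 6 Discussion

Within the diagonal setting, the detection guarantee of anti-collapse cannot be upgraded to a learning guarantee at a fixed learning rate. Corollary 5.1 shows that no condition on the stationary spectrum alone could provide one across the dynamics considered. A broad spectrum can support learning at arbitrarily long lags when slow neurons are retained for long enough. It fails to do so when it is sustained by the uniform forcing in (1).

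The point estimates reported in [1], about $0.42$ and $0.29$, lie below both critical exponents. This does not conflict with those experiments, which use a nonlinear, coupled network over a finite range of lags. Our constants are not explicit, and the horizon can be long when turnover is slow.

**Future directions.** Three mechanisms fall outside our bounds. Recurrent mixing can create memory that belongs to no single gate. A clock that depends on the readout weight could protect a neuron once it has become useful. The spectrum could also keep aging instead of becoming stationary. Measuring how long slow neurons remain slow would help to identify which of these operates in trained networks.

## Appendix A. The stationary density

Write

$$w(y)=e^{-\lambda|y|}(1+|y|)^{-1-\alpha},\qquad S(x)=\pi((x,\infty)),\qquad Q=\frac1{S(1-S)}\ge4.$$

As in [1, Appendix G], symmetry of the jumps gives

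$$\mathcal L\psi=\eta_G\psi''+K*\psi''-b\psi',\qquad K(v)=\int_{|v|}^\infty(y-|v|)\,\nu(dy).$$

The kernel $K$ is even, nonnegative and integrable, and $K(v)\le Cw(v)$ for $|v|\ge1$. The drift and jump terms have relative bound zero with respect to $\psi''$. Hence $\mathcal L$ is a Feller generator with domain $C_0^2=\{\psi:\psi,\psi',\psi''\in C_0(\mathbb R)\}$.

A stationary law exists because $\mathcal L\sqrt{1+x^2}\le-c$ outside a compact set. It is unique and has a density because the transition density, bounded below in (A.1), is positive.

**Lemma A.1.**

(i) $Q(x+y)\le CQ(x)/w(y)$ for all $x,y$.

(ii) $g\ge c/Q$ almost everywhere, and $\left|\int_0^xdy/g(y)\right|\le CQ(x)$.

(iii) $f(\ell)\asymp1/Q(\log\ell)$ for $\ell\ge1$.

(iv) $\operatorname{Var}_\pi\psi\le C\int(\psi')^2d\pi$ for $\psi\in C_0^2$.

*Proof.* Start (1) at $y$, and condition on $J$ and on the bridge $(W_t-tW_1)_{t\le1}$. Then $X_1$ is a function of the independent Gaussian variable $W_1$. If $b$ has Lipschitz constant $L$, the difference quotients of this function lie in $\sqrt{2\eta_G}\,[e^{-L},e^L]$, by Gronwall's inequality. Also,

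$$|X_1-y-\sqrt{2\eta_G}\,W_1-J_1|\le\|b\|_\infty.$$

So the conditional density of $X_1$ at $x$ is at least $c$ whenever $|x-y-J_1|\le1$.

Consider the event that $J$ makes exactly one jump of magnitude above $1/4$, that this jump lies within $1/2$ of $x-y$, and that the remaining jumps contribute at most $1/2$ in absolute value. The last requirement has positive probability, since that contribution is distributed as a difference of two independent, identically distributed variables. The event has probability at least $cw(x-y)$. The time-one transition density therefore satisfies

$$p_1(y,x)\ge c\,w(x-y),\qquad\text{and hence}\qquad g\ge c\,w*g. \tag{A.1}$$

(i) For $y\ge0$, stationarity and (A.1) give $S(x+y)\ge cw(y)S(x)$. Moreover $1-S(x+y)\ge1-S(x)$. The case $y<0$ is symmetric.

(ii) Stationarity reads $(\eta_Gg+K*g)''+(bg)'=0$ in distributions. Integrating twice gives

$$\eta_Gg(x)+K*g(x)=\int_x^\infty bg=-\int_{-\infty}^xbg.$$

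No affine term occurs and $\int bg=0$, because the left side is integrable. For large $x$, integration over $[x,x+1]$ yields $cS(x+1)\le C\,w*g(x)$. Since $S(x)-S(x+1)\le C\,w*g(x)$ as well, (A.1) gives $S(x)\le Cg(x)$. The left tail is treated in the same way, and (A.1) bounds $g$ below on compact sets.

Thus $g\ge cS$ on $(0,\infty)$ and $g\ge c(1-S)$ on $(-\infty,0)$, which gives $g\ge c/Q$. On $(0,\infty)$ we have $1/g\le Cg/S^2=C(1/S)'$. Integrating this and its counterpart on the left proves the second claim.

(iii) Put $z=\log\ell\ge0$, so that $S(z)\asymp1/Q(z)$. Then $f(\ell)=\int_0^\infty e^{-r}S(z-\log r)\,dr$. This is at least $e^{-1}S(z)$. By the bound on $S$ in the proof of (i), it is at most

$$S(z)\Big(1+C\int_1^\infty \frac{e^{-r}}{w(\log r)}\,dr\Big)\le CS(z).$$

(iv) For $\tilde\psi=\psi-\psi(0)$,

$$\int_0^\infty\tilde\psi^2g=2\int_0^\infty\tilde\psi\psi'S\le C\int_0^\infty|\tilde\psi\psi'|\,g.$$

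Apply Cauchy–Schwarz, and argue likewise on the left. ∎

## Appendix B. Dissipation estimates

Fix a clock $D$; the case $D=1$ is (1). We use Lumer's theorem [13, Theorem 4.1]: if $\mathcal L$ is a Feller generator and $D$ is bounded, continuous and strictly positive, then the closure $\mathcal L_D$ of $D\mathcal L$ is a Feller generator. Let $P_t$ be its semigroup.

The law $\pi_D$ is invariant because $\int D\mathcal L\psi\,d\pi_D=0$ on the core $C_0^2$. This core is also a core in $L^2(\pi_D)$. A dagger denotes the adjoint in that space.

Expanding $\int\mathcal L(\psi^2)\,d\pi=0$ and discarding the nonnegative jump term gives

$$\mathcal E(\psi):=-\int\psi\,\mathcal L_D\psi\,d\pi_D\ge\frac{\eta_G}{I_D}\int(\psi')^2g\,dx,\qquad\psi\in C_0^2. \tag{B.1}$$

By Cauchy–Schwarz and Lemma A.1(ii),

$$|\psi(x)-\psi(0)|^2\le CQ(x)\,\mathcal E(\psi). \tag{B.2}$$

This extends by closure to the Feller domain of $\mathcal L_D$. When $D=1$, (B.1) and Lemma A.1(iv) give a constant $\gamma>0$ such that

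$$\|P_t\psi-\pi\psi\|_{L^2(\pi)}\le e^{-\gamma t}\|\psi\|_{L^2(\pi)}. \tag{B.3}$$

For $H$ neurons, we work in $L^2(\pi_D^{\otimes H};\mathbb R^H)$ with inner product $\langle A,B\rangle=\mathbb E\,H^{-1}\sum_qA_qB_q$. Let $\mathsf L$ be the generator of $P_t^{\otimes H}$, acting componentwise, and put

$$\mathcal D(A)=-\langle A,\mathsf L^\dagger A\rangle\ge0.$$

For a function $\chi$ of one variable, write $\boldsymbol\chi=(\chi(x_q))_{q\le H}$ and

$$N_\vartheta(\chi)=\int|\chi|\,Q^\vartheta\,d\pi_D.$$

**Lemma B.1.** Let $\chi\in L^2(\pi_D)$ have mean zero.

(i) For every $H$ and every $A$ in the domain of $\mathsf L^\dagger$, we have $\langle A,\boldsymbol\chi\rangle^2\le CN_{1/2}(\chi)^2\,\mathcal D(A)$.

(ii) If $\chi\in C_0(\mathbb R)$, then $\|(\epsilon-\mathcal L_D)^{-1}\chi\|_\infty\le CN_1(\chi)$ for all $\epsilon>0$, with $C$ independent of $\epsilon$.

*Proof.* (i) Assume $0<N_{1/2}(\chi)<\infty$. Since $\chi$ has mean zero, (B.2) gives

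$$\Big(\int\psi\chi\,d\pi_D\Big)^2\le CN_{1/2}(\chi)^2\,\mathcal E(\psi). \tag{B.4}$$

Finite sums of products of functions in the Feller domain form a core for $\mathsf L$. On this core, apply (B.4) to $A_q$ in the variable $x_q$. Average over the other variables and over $q$, using Jensen's inequality. The other coordinates contribute nonnegative terms to $-\langle A,\mathsf LA\rangle$. This proves the claim with $\mathsf L$ in place of $\mathsf L^\dagger$.

Equivalently, $\mathsf L+\theta\,\boldsymbol\chi\otimes\boldsymbol\chi$ is dissipative for $\theta=1/(CN_{1/2}(\chi)^2)$. It is a bounded perturbation of a generator, so it generates a contraction semigroup. Its adjoint is therefore dissipative too, which is the claim.

(ii) First let $\chi$ have compact support $\Sigma$, and put $h=(\epsilon-\mathcal L_D)^{-1}\chi$. Then $\mathcal E(h)\le\int h\chi\,d\pi_D$. By (B.4) and (B.2),

$$|h(x)-h(0)|\le CN_{1/2}(\chi)\sqrt{Q(x)}.$$

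The function $h\in C_0$ has mean zero. Unless it vanishes, it has a positive maximum and a negative minimum. At the maximum $\mathcal L_Dh\le0$, so $\chi\ge\epsilon h>0$ there. Similarly $\chi<0$ at the minimum. Both points lie in $\Sigma$, and hence

$$\|h\|_\infty\le\max h-\min h\le CN_0(\chi)\max_\Sigma Q.$$

For general $\chi$, put $\theta_n(x)=(1-|x-n|)_+$ and

$$\chi_n=\theta_n\chi-\frac{\pi_D(\theta_n\chi)}{\pi_D(\theta_0)}\,\theta_0.$$

These functions have mean zero, and $\sum_{n\in\mathbb Z}\chi_n=\chi$ uniformly. By Lemma A.1(i), the maximum of $Q$ on the support of $\chi_n$ is at most $C\min_{[n-1,n+1]}Q$. So the resolvent of $\chi_n$ is bounded by $CN_1(\theta_n\chi)$. Summing over $n$ proves (ii). ∎

**The conditional mean readout.** Let $A_t=\mathbb E[a(t)\mid\mathbf X_t=\cdot\,]$ and $U_t=\mathbb E[\dot a(t)\mid\mathbf X_t=\cdot\,]$, where $\mathbf X=(X^1,\dots,X^H)$. For square-integrable velocities, the Markov property gives

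$$A_t=\int_0^te^{(t-s)\mathsf L^\dagger}U_s\,ds. \tag{B.5}$$

Define the contraction $\Phi A=H^{-1}\sum_qA_q\phi_{x_q}$, with values in $L^2(\pi_D^{\otimes H};l^2)$. Under (3), we have $U_t=\mu\Phi^*(k^*-\Phi A_t)$. Hence

$$A_t=\mu\int_0^te^{s(\mathsf L^\dagger-\mu\Phi^*\Phi)}\Phi^*k^*\,ds.$$

This function is differentiable and lies in the domain of $\mathsf L^\dagger$. It satisfies

$$\frac12\frac d{dt}\|A_t\|^2=-\mathcal D(A_t)+\mu\big(\langle\Phi A_t,k^*\rangle-\|\Phi A_t\|^2\big). \tag{B.6}$$

## Appendix C. Proofs of the lower bounds

### C.1 Proposition 4.1(i) and the lower bound in (iii)

Here $D=1$. Put $\psi(x)=\langle\phi_x,k^*\rangle$ and $\varepsilon=\sqrt{f(\ell)/\ell}$. With $\tau=e^x$,

$$\psi(x)^2\le\sum_{j\ge\ell}\phi_x(j)^2\le\tau^{-1}e^{-2\ell/\tau}\le\ell^{-1}e^{-\ell/\tau}.$$

Thus $\|\psi\|_{L^2(\pi)}\le\varepsilon$, and

$$\mathcal R_t\ge1-2\langle A_t,\boldsymbol\psi\rangle\ge1-2\varepsilon\|A_t\|. \tag{C.1}$$

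By exchangeability, all components of $A_t$ have the same mean $\bar a$. Let $v=\|A_t-\bar a\mathbf 1\|$. The decay (B.3) passes to tensor powers and adjoints, so $\mathcal D(A_t)\ge\gamma v^2$.

With $\bar\phi=\int\phi_x\,d\pi\ne0$, we also have $\|\Phi A_t\|\ge|\bar a|\|\bar\phi\|-v$. Therefore

$$\|A_t\|^2=\bar a^2+v^2\le C\big(v^2+\|\Phi A_t\|^2\big).$$

Substituting in (B.6) gives

$$\frac12\frac d{dt}\|A_t\|^2\le-c\min(1,\mu)\|A_t\|^2+\mu\varepsilon\|A_t\|.$$

Since $A_0=0$, it follows that $\|A_t\|\le C\max(1,\mu)\varepsilon$. Now (C.1) proves (i).

For frozen gates, (B.6) holds with $\mathcal D=0$ and gives $\|A_t\|\le\mu t\varepsilon$. Averaging (C.1) proves the lower bound in (iii). ∎

### C.2 Proposition 4.2(i)

Choose $q$ uniformly and drop the index. For $\psi\in C_0^2$, apply Itô's formula to $a(s)\big(P_{t-s}\psi(X_s)-\pi\psi\big)$. The terms involving $\mathcal L$ cancel. The martingale has mean zero, because $(P_{t-s}\psi)'$ is bounded and $\mathbb Ea(s)^2\le V^2s^2$. We obtain

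$$\operatorname{Cov}\big(a(t),\psi(X_t)\big)=\int_0^t\mathbb E\Big[\dot a(s)\,(P_{t-s}\psi-\pi\psi)(X_s)+a(s)c(s)\,(P_{t-s}\psi)'(X_s)\Big]ds.$$

All norms below are in $L^2(\pi)$. By (B.1) and (B.3),

$$2\eta_G\int_n^{n+1}\|(P_r\psi)'\|^2dr\le\|P_n\psi-\pi\psi\|^2\le e^{-2\gamma n}\|\psi\|^2.$$

Since $X_s$ has law $\pi$, Cauchy–Schwarz bounds the covariance by $CV\|\psi\|$. Density of $C_0^2$ gives (4).

Let $A=\mathbb E[a(t)\mid X_t=\cdot\,]$ and $\bar k=\mathbb Ek_t=\int A\phi_x\,d\pi$. By (4), the filter $\bar k$ is within $CV$ of $(\pi A)\bar\phi$. Hence $\|A\|\le C(V+\|\bar k\|)$. With $\varepsilon\le1$ as in C.1,

$$\mathcal R_t\ge\|\bar k-k^*\|^2\ge1-2C(V+\|\bar k\|)\varepsilon+\|\bar k\|^2\ge1-2CV\varepsilon-C^2\varepsilon^2.$$

This proves the claim. ∎

### C.3 Propositions 5.1(ii) and 5.2(ii)

Let $\vartheta=1/2$ for gradient descent and $\vartheta=1$ for arbitrary rules. Fix $\delta>0$ and put $z=\log\ell$. We replace $k^\ell$ by a nearby filter that responds only to time scales near $\ell$.

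*A localized test filter.* Let $\sigma$ be the unit delay on $l^2$, so that $\langle\phi_x,\sigma v\rangle=\varrho\langle\phi_x,v\rangle$. Fix an integer $p>\lambda+1$ and set

$$v=(I-E)^pk^\ell,\qquad E=\frac1M\sum_{i=1}^M\sigma^{i\ell}.$$

The shifted moving averages are orthonormal, so $\|Ek^\ell\|=M^{-1/2}$. Since $\|E\|\le1$, we get $\|v-k^\ell\|\le2^pM^{-1/2}$. Choose $M$ to make this at most $\delta/2$. With $y=e^{z-x}$,

$$0<\psi_v(x):=\langle\phi_x,v\rangle=\ell^{-1/2}(e^{-y}-e^{-2y})\Big(1-\frac1M\sum_{i=1}^Me^{-iy}\Big)^p\le\ell^{-1/2}M^py^pe^{-y}.$$

Our choice of $p$ gives $y^pe^{-y}/w(x-z)\le Ce^{-|x-z|}$. By Lemma A.1(i) and (iii),

$$N_\vartheta(\psi_v)\le C_\delta B_\ell,\qquad B_\ell:=\ell^{-1/2}f(\ell)^{-\vartheta}\int e^{-|x-z|}\,\pi_D(dx).$$

*Centering.* Let $v_0$ be the filter just constructed for $\ell=M=1$. Put

$$\tilde v=v-\frac{\pi_D(\psi_v)}{\pi_D(\psi_{v_0})}\,v_0,\qquad\chi(x)=\langle\phi_x,\tilde v\rangle.$$

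Then $\chi\in C_0$ has mean zero. Since $\pi_D(\psi_v)\le N_\vartheta(\psi_v)$, we still have $N_\vartheta(\chi)\le C_\delta B_\ell$. Since $\pi_D(\psi_v)\le C_\delta\ell^{-1/2}$, we have $\|\tilde v-k^\ell\|\le\delta$ for large $\ell$. For every filter $k$, this gives

$$\|k-k^\ell\|^2\ge1-2\langle k,\tilde v\rangle-2\delta\|k\|+\|k\|^2\ge1-\delta^2-2\langle k,\tilde v\rangle. \tag{C.2}$$

*Gradient descent.* In (B.6), the bracket is at most $1/4$. The derivative has nonnegative average because $A_0=0$. Hence $[\mathcal D(A)]_T\le\mu/4$. By Lemma B.1(i),

$$\big[\mathbb E\langle k,\tilde v\rangle\big]_T=\big[\langle A,\boldsymbol\chi\rangle\big]_T\le C\sqrt\mu\,N_{1/2}(\chi).$$

*Arbitrary rules.* The Markov property gives

$$\mathbb E[a_q(t)\chi(X_t^q)]=\int_0^t\mathbb E[\dot a_q(s)P_{t-s}\chi(X_s^q)]\,ds.$$

Put $h=(T^{-1}-\mathcal L_D)^{-1}\chi$. By Fubini's theorem and Lemma B.1(ii),

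$$\big[\mathbb E\langle k,\tilde v\rangle\big]_T=\Big[\frac1H\sum_q\mathbb E\big(\dot a_q\,h(X^q)\big)\Big]_T\le CVN_1(\chi).$$

*Conclusion.* For large $\ell$, (C.2) now gives

$$\mathcal R^{H,T}\ge1-\delta^2-C_\delta\Lambda B_\ell,$$

where $\Lambda=\sqrt\mu$ or $\Lambda=V$ respectively. The sum $\sum_\ell\ell^{-1}e^{-|x-\log\ell|}$ is bounded in $x$, and $\pi_D$ is a probability measure. Therefore

$$\sum_\ell\ell^{-1/2}f(\ell)^\vartheta B_\ell<\infty.$$

If $\sum_\ell\ell^{-1/2}f(\ell)^\vartheta$ diverges, then $\liminf_\ell B_\ell=0$. If $\ell^{1/2}f(\ell)^\vartheta$ is bounded below, then $B_\ell\to0$ by dominated convergence. Letting $\delta\downarrow0$ proves the lower bounds. The infima are at most one, as is seen by letting $T\downarrow0$ for gradient descent and by taking the zero rule otherwise. ∎

## Appendix D. Constructions

In this appendix, $\log D$ has bounded continuous first and second derivatives. This includes $D=1$. The readout map at infinite width is $\Phi A=\int A(x)\phi_x\,\pi_D(dx)$, from $L^2(\pi_D)$ to $l^2$.

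### D.1 A readout profile for the moving average

Embed $l^2$ isometrically in $L^2(0,\infty)$ by $k\mapsto\sqrt\ell\,k(\lfloor\ell r\rfloor)$. The image of $k^\ell$ is $\mathbf 1_{[1,2)}$. With $z=\log\ell$, the image of $\sqrt\ell\,\phi_{z+y}$ converges in $L^2$ to $e^{-y}\exp(-re^{-y})$ as $\ell\to\infty$, locally uniformly in $y$.

Mixtures of these exponentials with weights in $C_c^\infty$ are dense, by injectivity of the Laplace transform. So, for each $\delta>0$, there is $m_0\in C_c^\infty$ such that $m(x)=\sqrt\ell\,m_0(x-z)$ satisfies

$$\Big\|\int m(x)\phi_x\,dx-k^\ell\Big\|^2\le\delta\qquad\text{for all large }\ell.$$

Let $g_D$ be the density of $\pi_D$, and set $A^*=m/g_D$. Then $\|\Phi A^*-k^\ell\|^2\le\delta$. Integration by parts against $C_0^2$ shows that

$$u:=\mathcal L_D^\dagger A^*=\frac{F}{g_D},\qquad F=\eta_G(Dm)''+K*(Dm)''+(bDm)'.$$

Here $\int F=0$ and $|F(x)|\le C_\delta\sqrt\ell\,D(z)\,w(x-z)$. Lemma A.1 gives

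$$\frac1{g_D(x)}\le CQ(x)\le \frac{C}{f(\ell)\,w(x-z)}.$$

Since $w$ and $\sqrt w$ are integrable, we obtain, with norms in $L^2(\pi_D)$,

$$\|A^*\|^2\le\frac{C_\delta\,\ell}{f(\ell)},\qquad \|u\|^2+N_{1/2}(u)^2\le\frac{C_\delta\,\ell D(z)^2}{f(\ell)},\qquad N_0(u)\le C_\delta\sqrt\ell\,D(z). \tag{D.1}$$

In particular $u\in L^2(\pi_D)$, so $A^*$ does lie in the domain of $\mathcal L_D^\dagger$.

### D.2 Gradient descent, and Proposition 4.1(ii)–(iii)

Let $A_t$ solve $\dot A=\mathcal L_D^\dagger A+\mu\Phi^*r$, where $r_t=k^\ell-\Phi A_t$ and $A_0=0$. Then

$$r_t=k^\ell-\mu\int_0^t\mathbb E[\phi_{X_t}\otimes\phi_{X_s}]\,r_s\,ds.$$

By (3), the finite-width residual $k^\ell-k_t$ solves the same equation with the expectation replaced by an average over $H$ independent neurons. Both kernels have operator norm at most one. Their difference has mean-square Hilbert–Schmidt norm at most $1/H$. Gronwall's inequality gives $\mathcal R_t\to\|r_t\|^2$ as $H\to\infty$.

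Moreover, (3) implies $H^{-1}\sum_qa_q(t)^2\le\mu t/2$, so $\mathcal R_t\le2+\mu t$. Hence $\mathcal R^{H,T}\to[\|r\|^2]_T$.

Put $B=A-A^*$ and $r^*=k^\ell-\Phi A^*$. Using Lemma B.1(i) with $H=1$,

$$\frac12\frac d{dt}\|B\|^2=-\mathcal D(B)+\langle B,u\rangle+\mu\langle r^*-r,r\rangle\le CN_{1/2}(u)^2+\frac\mu2\big(\delta-\|r\|^2\big).$$

The average of $\frac d{dt}\|B\|^2$ is at least $-\|A^*\|^2/T$. By (D.1),

$$\lim_{H\to\infty}\mathcal R^{H,T}\le\delta+\frac{C_\delta\,\ell}{\mu f(\ell)}\Big(D(\log\ell)^2+\frac1T\Big). \tag{D.2}$$

Taking $D=1$ and $T\to\infty$ proves Proposition 4.1(ii). For frozen gates, the same calculation applies with generator zero and $u=0$. Only the term in $1/T$ remains, which proves the upper bound in (iii). ∎

### D.3 A prescribed rule, and Proposition 4.2(ii)

For $\rho>0$, use the rule

$$\dot a_q(t)=\rho e^{-\rho t}A^*(X_t^q)-(1-e^{-\rho t})\,u(X_t^q).$$

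By (B.5), applied to one neuron, $\mathbb E[a_q(t)\mid X_t^q=\cdot\,]=(1-e^{-\rho t})A^*$. Hence $\mathbb Ek_t=(1-e^{-\rho t})\Phi A^*$. The neurons are independent, so the variance of $k_t$ is at most $t^2(\rho\|A^*\|+\|u\|)^2/H$. It follows that $\mathcal R^\infty\le\delta$.

For $\rho$ small enough, (D.1) bounds the root-mean-square speed by $C_\delta D(z)\sqrt{\ell/f(\ell)}$ and the mean speed by $C_\delta\sqrt\ell\,D(z)$. The first bound, with $D=1$, proves Proposition 4.2(ii). ∎

### D.4 Clocks for Propositions 5.1(i) and 5.2(i)

Let $\vartheta\in\{1/2,1\}$ and suppose that $\sum_\ell\ell^{-1/2}f(\ell)^\vartheta<\infty$. By Lemma A.1, this is equivalent to $\sum_{n\ge0}e^{n/2}Q(n)^{-\vartheta}<\infty$. Choose $1\le\omega_n\uparrow\infty$ with $\omega_{n+1}\le2\omega_n$ and $\sum_n\omega_ne^{n/2}Q(n)^{-\vartheta}<\infty$. Define

$$D(n)=\frac{e^{-n/2}Q(n)^{\vartheta-1}}{\omega_n}\le1,\qquad n=0,1,2,\dots$$

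Keep $D$ constant on $(-\infty,0]$, and interpolate $\log D$ between integers with a fixed smooth monotone step. The increments of $\log D$ are bounded by Lemma A.1(i), so its first two derivatives are bounded. Since $S(n)\le C/Q(n)$,

$$I_D\le C+C\sum_{n\ge0}\frac{S(n)}{D(n)}\le C+C\sum_{n\ge0}\omega_ne^{n/2}Q(n)^{-\vartheta}<\infty.$$

Thus $D$ is a clock.

For $\vartheta=1/2$, we have $\ell D(\log\ell)^2/f(\ell)\to0$, and (D.2) proves Proposition 5.1(i). For $\vartheta=1$, we have $\sqrt\ell\,D(\log\ell)\to0$. For each $\delta$, the rule of D.3 then has mean speed at most $V$ for all large $\ell$. This proves Proposition 5.2(i). ∎

### D.5 Corollary 5.1

Choose $\beta_1>1+2\beta$ and any noise parameters with $\lambda>\beta_1$. For $\theta\in\{\beta,\beta_1\}$, let $g_\theta$ be the probability density proportional to $1/\cosh(\theta x)$, and put

$$b_\theta=-\frac{(\eta_Gg_\theta+K*g_\theta)'}{g_\theta}.$$

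We have $|g_\theta'|+|g_\theta''|\le Cg_\theta$ and $g_\theta(x-v)\le e^{\theta|v|}g_\theta(x)$. Also, $\int K(v)e^{\theta|v|}dv<\infty$. Hence $b_\theta$ and $b_\theta'$ are bounded, and dominated convergence gives

$$b_\theta(x)\to\pm\theta\Big(\eta_G+\int K(v)e^{\theta v}dv\Big)\qquad\text{as }x\to\pm\infty.$$

So Assumption 3.1 holds. Integration by parts shows that $g_\theta$ is stationary for the drift $b_\theta$. By Lemma A.1(iii), its envelope is of order $\ell^{-\theta}$.

The first dynamics has drift $b_\beta$ and no clock. Proposition 4.1(i) gives $\inf_{H,t}\mathcal R_t\to1$.

The second has drift $b_{\beta_1}$ and clock $D(x)=\cosh(\beta x)/\cosh(\beta_1x)$. Its stationary density is exactly $g_\beta$. By (D.2), for every $\delta>0$ and all large $\ell$,

$$\mathcal R^\infty\le\delta+\frac{C_\delta}{\mu}\,\ell^{\,1+2\beta-\beta_1}.$$

The exponent is negative, so $\mathcal R^\infty\to0$. ∎
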